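# Disambiguation Beyond the PAC Framework: Which Universal Rates Survive?

Claude

*Autonomous unpublished manuscript*

## Abstract

A disambiguation of a partial concept class is a total class that realizes every sample the partial class realizes. We ask whether a partial class can always be disambiguated without slowing down its *universal* learning rate, which may be exponential, linear or arbitrarily slow. We answer this for multiclass classification with a bounded number of labels. First, we show that balls with margin in the supremum distance have Littlestone dimension one and an exponential rate, whereas each of their disambiguations shatters an infinite set and requires arbitrarily slow rates. Second, we show that exponential rates can always be preserved on a domain if and only if that domain is countable. On countable domains linear rates can still be lost, and we characterize when this happens. Finally, we determine all pairs consisting of the rate of a partial class and the best rate of a measurable disambiguation: exactly four occur on countably infinite domains and exactly six on uncountable Polish domains.

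## 1 Introduction

Assumptions on the data, such as a margin, are often what makes a classification task easy. Partial concept classes [AHHM21] express them by allowing a concept to be undefined, or equal to $\star$, on part of the domain. A basic question is whether the undefined values are essential, or whether they can be filled in so that the resulting total class is just as easy.

**Disambiguation in the PAC Model.** For distribution-free guarantees they are essential. There are partial classes of VC dimension one [AHHM21], and even of Littlestone dimension one [BKT26, MSY26], all of whose disambiguations have infinite VC dimension. Large-margin halfspaces are among them [BKT26].

**Towards Distribution-Dependent Guarantees.** Infinite VC dimension says little about the learning curve of a *fixed* distribution, which is the subject of universal learning [BHM+21]. A class of infinite VC dimension may still be learnable exponentially fast. Kalavasis, Velegkas and Karbasi [KVK22] develop both universal rates and disambiguation in the multiclass setting, as two separate theories. Reading them together leads to the following observation.

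**Observation 1.** *The examples above all have disambiguations that are learnable at an exponential rate (see Section 1.5). Is the universal rate of a partial class always attained by some disambiguation?*

### 1.1 The Disambiguation Problem

Let $[k]=\{0,\dots,k\}$ and let $\mathcal H\subseteq([k]\cup\{\star\})^{\mathcal X}$ be nonempty. A *sample* is a finite subset of $\mathcal X\times[k]$. It is *realizable* if some $h\in\mathcal H$ agrees with it. A total class $\mathcal G\subseteq[\ell]^{\mathcal X}$, with $k\le\ell<\infty$, is a **disambiguation** of $\mathcal H$ if it realizes every sample that $\mathcal H$ realizes. Thus finitely many extra labels are allowed.

A distribution $P$ is realizable if, for every $n$, a draw from $P^n$ is almost surely realizable. A class is *learnable at rate* $R$ if some learner satisfies $\mathbf E[\mathrm{er}(\hat h_n)]\le CR(cn)$ for every realizable $P$, with $C,c>0$ depending on $P$. It is *not learnable faster than* $R$ if every learner satisfies the reverse inequality for some realizable $P$, some $C,c>0$ and infinitely many $n$. We distinguish three **speeds**:

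- **exponential (E):** learnable at rate $e^{-n}$;
- **linear (L):** learnable at rate $1/n$, but not faster;
- **arbitrarily slow (S):** not learnable faster than $R$, for every $R(n)\to0$.

A total class *N-shatters an infinite set* if there are labels $a\ne b$ and points $x_1,x_2,\dots$ such that, for every $n$, all patterns in $\{a,b\}^n$ are realized on $x_1,\dots,x_n$. Otherwise we call the class **tame**.

### 1.2 Uncountable Domains: Our Results

Given a metric $d$ on $\mathcal X$, the class of **balls with margin** consists of the concepts
$$h_a(x)=\begin{cases}1&\text{if } d(a,x)\le1,\\ 0&\text{if } d(a,x)\ge4,\\ \star&\text{otherwise,}\end{cases}\qquad a\in\mathcal X .$$
Our main result is that disambiguation can turn the fastest speed into the slowest.

**Theorem 1.** *Let $\mathcal X=[0,4]^{\mathbb N}$, with the product topology, and let $d(x,y)=\sup_i|x_i-y_i|$. The class of balls with margin has Littlestone dimension one and is learnable at rate $e^{-n}$. Every disambiguation of it, measurable or not, N-shatters an infinite set and therefore requires arbitrarily slow rates.*

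### 1.3 Countable Domains: Our Results

Let $\widehat{\mathcal H}$ be the set of partial functions all of whose finite subsamples are realizable by $\mathcal H$. A family of total functions **covers** a set of partial functions if it contains an extension of each of them.

**Theorem 2.** *Let $\mathcal X$ be countably infinite.*

1. *$\mathcal H$ is learnable at rate $e^{-n}$ if and only if it has no infinite multiclass Littlestone tree. In that case it has a countable closed disambiguation that is learnable at rate $e^{-n}$.*
2. *$\mathcal H$ has a disambiguation learnable at rate $1/n$ if and only if $\widehat{\mathcal H}$ is covered by a countable union of subclasses of $[k]^{\mathcal X}$, each of finite Natarajan dimension.*
3. *There is a binary partial class on $\mathcal X$, of VC dimension one and linear speed, all of whose disambiguations require arbitrarily slow rates.*

Countability is the exact threshold, and no set-theoretic hypothesis is needed to show this.

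**Corollary 1.** *The following are equivalent for a set $\mathcal X$.*

1. *$\mathcal X$ is countable.*
2. *Every partial class on $\mathcal X$ with no infinite multiclass Littlestone tree has a disambiguation with no such tree.*
3. *Every binary partial class on $\mathcal X$ of Littlestone dimension at most one has a tame disambiguation.*

The positive result also applies to linear classifiers with margin. Let $\mathcal X$ be the unit ball of $\ell_2$. For $W=(W_0,\dots,W_k)\in\mathcal X^{k+1}$, let $h_W(x)=i$ if $\langle W_i-W_j,x\rangle\ge\gamma$ for all $j\neq i$, and let $h_W(x)=\star$ if there is no such $i$. Call this class $\mathcal H_\gamma$.

**Corollary 2.** *For every $k$ and every $\gamma>0$, the class $\mathcal H_\gamma$ has a measurable disambiguation that is learnable at rate $e^{-n}$.*

### 1.4 All Pairs of Rates: Our Results

We say that $\mathcal H$ has **profile** $(A,B)$ if $\mathcal H$ has speed $A$, some measurable disambiguation has speed $B$, and none has a faster speed.

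**Theorem 3.** *On a countably infinite domain, the profiles that occur are exactly*
$$(\mathrm E,\mathrm E),\quad(\mathrm L,\mathrm L),\quad(\mathrm L,\mathrm S),\quad(\mathrm S,\mathrm S).$$
*On an uncountable Polish domain, the profiles of measurable partial classes are exactly these four together with $(\mathrm E,\mathrm L)$ and $(\mathrm E,\mathrm S)$.*

Finally, if the stars of each concept are filled in by a Borel rule, then neither a wider margin nor countably many labels can help.

**Theorem 4.** *Let $m\ge4$ be an integer and let $d$ be the supremum distance on $\mathcal X=[m]^{\mathbb N}$. Let $f:\mathcal X\times\mathcal X\to\{0,1,2,\dots\}$ be Borel, with $f(a,x)=1$ when $d(a,x)\le1$ and $f(a,x)=0$ when $d(a,x)=m$. Then $\{f(a,\cdot):a\in\mathcal X\}$ N-shatters an infinite set.*

### 1.5 Preliminaries and Related Work

#### 1.5.1 Preliminaries

An *infinite multiclass Littlestone tree* is an infinite complete binary tree with a point at each node and two distinct labels on its outgoing edges. Every finite path from the root must be a realizable sample. In an *infinite Natarajan-Littlestone (NL) tree*, a node at level $t$ carries $t$ points with two distinct labels each. Its $2^t$ outgoing edges are the ways of choosing one label per point, and again all finite paths must be realizable. A class that is not tame has infinite trees of both kinds.

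Spaces of functions carry the product topology. Passing to the closure of a class does not change its realizable samples, so it changes neither its trees nor its shattered sets. A class on a Polish space is *measurable* if it equals $\{h(\theta,\cdot):\theta\in\Theta\}$ with $\Theta$ Polish and $h$ Borel. We use standard descriptive set theory as in [Kec95].

For total classes, [KVK22] calls $P$ realizable when $\inf_h\mathrm{er}(h)=0$. This implies our condition, and is equivalent to it when $P$ has countable support. All our lower bounds use such $P$, so the speeds we determine for total classes are the same under both conventions.

**Fact 1** ([KVK22, Theorem 2]). *A total class with finitely many labels and an infinite NL tree requires arbitrarily slow rates. If the class is measurable and has no such tree, it is learnable at rate $1/n$ on all $P$ with $\inf_h\mathrm{er}(h)=0$.*

The first assertion needs no measurability, since one may restrict to the countably many points and concepts that witness the tree.

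**Fact 2** ([BHM+21, KVK22]). *A partial or total class with an infinite multiclass Littlestone tree is not learnable faster than $1/n$.*

The cited argument is stated for total classes. We repeat it in Appendix A to cover partial ones.

**Fact 3** ([HLW94, AHHM21]). *A binary partial class of finite VC dimension is learnable at rate $1/n$.*

**Fact 4** ([Nat89]). *A total class with finitely many labels has finite Natarajan dimension if and only if its number of restrictions to $n$ points is bounded by a polynomial in $n$.*

In particular, finite Natarajan dimension is preserved by closure, finite unions, merging labels, and arbitrary modification on a fixed finite set.

**Fact 5** (Rosenthal [Ros74]). *Every sequence $(A_n,B_n)$ of pairs of disjoint subsets of a set has a subsequence with one of the following properties. Either every element lies in only finitely many $A_n$ or in only finitely many $B_n$, or $\bigcap_{n\in I}A_n\cap\bigcap_{n\in J}B_n\neq\emptyset$ for all disjoint finite $I,J$.*

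Apply Fact 5 to $A_n=\{g:g(x_n)=a\}$ and $B_n=\{g:g(x_n)=b\}$, once for each pair of labels $a\neq b$. For a tame class $\mathcal G\subseteq[\ell]^{\mathcal X}$ this gives:

> **(R)** Every sequence of points has a subsequence on which each $g\in\mathcal G$ is eventually constant.

#### 1.5.2 Related Work

The disambiguation question originates in [AKM22] and was answered for PAC learning in [AHHM21]. The work of [KVK22] extends that example to several labels, and [CHHH23] gives one of Littlestone dimension at most two. For large-margin halfspaces, [BHH+25] shows that disambiguations have unbounded Littlestone dimension, and [BKT26] strengthens this to VC dimension. The work of [MSY26] uses random graphs to force VC dimension $\Omega(\log N)$ on $N$ points at Littlestone dimension one. Disambiguation with one fresh label per concept is used in [Pab24]. Universal rates were characterized in [BHM+21, KVK22, HMZ23].

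The works closest to Theorem 1 are [BKT26, MSY26]. They force arbitrarily large *finite* shattered sets, and the examples mentioned above force no loss in the universal rate. These examples are margin classes, which Corollary 2 handles, or countable disjoint unions of finite classes. In the latter case, replacing $\star$ by $0$ gives a class with countable closure, which has an exponential rate (Section 4.2).

### 1.6 Summary of Technical Contributions

The main new tool is Lemma 2, a locking lemma for tame classes. It plays the role of the locking sequences of [BB75], although a tame class need not have a learner whose predictions stabilize. It is close in spirit to the results of [BFT78] on pointwise compact sets of functions.

Our hard class uses the classical independent family built from clopen sets. It shares with [MSY26] the feature that one example reveals a correct predictor. Families of disjoint samples also appear in the privacy lower bound of that paper.

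Part 1 of Theorem 2 is an infinite counterpart of disambiguation by the Standard Optimal Algorithm [AHHM21], and it resembles Zippin's lemma on separable dual spaces [Zip77]. Lemmas 3 and 4 are standard Cantor-Bendixson arguments. The proof of Theorem 4 compares two neighboring distance levels, as does Lemma 8 of [BKT26], with Baire category in place of a finite Ramsey theorem.

### 1.7 Future Directions

We do not know whether Theorem 1 holds for every ratio between the two radii, since Theorem 4 gives this only for Borel rules. Also, our class with profile $(\mathrm E,\mathrm L)$ has a non-measurable disambiguation of finite Littlestone dimension (Remark 1). This suggests the following.

**Open Question 1.** *Suppose $\mathcal H$ has no infinite multiclass Littlestone tree, and has a disambiguation with no infinite NL tree. Must it have a possibly non-measurable disambiguation with no infinite multiclass Littlestone tree?*

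## 2 Technical Overview & Proof Sketches

**Uncountable domains.** We work with instances $(U,r)$, where $U$ is a clopen subset of the Cantor space and $r\in U$. A concept is a finite set $F$. It is negative when $U$ misses $F$, and positive when $U$ contains $F$ *and* $r\in F$. Without the last condition the class would shatter an infinite set. With it, one positive example reveals a correct predictor.

The locking lemma shows that a tame disambiguation cannot keep track of the condition $r\in F$. For some $F$, finitely many of its concepts distinguish sets containing $F$ from sets missing $F$, for almost all $r$ in some clopen region. We find uncountably many disjoint sets $F$ of this kind. The pigeonhole principle then makes the region and the number of concepts uniform, and this contradicts (R).

**Countable domains.** We first cover $\widehat{\mathcal H}$ by countably many simple classes. Their union may have a complicated closure. We therefore scan the domain in order, and at each point follow the first class that is still consistent. The index changes only finitely often, and the resulting disambiguation is closed.

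**The intermediate profile.** We place intervals with margin along the orbits of a mixing action of $\mathbb Q$. A disambiguation with no infinite Littlestone tree singles out countably many endpoints on each orbit. Mixing forbids doing so measurably.

## 3 Uncountable Domains: The Proof of Theorem 1

### 3.1 Balls with Margin Are Easy

**Lemma 1.** *Let $d$ be a Borel metric on a Polish space, possibly taking the value $\infty$. Then balls with margin have Littlestone dimension at most one and are learnable at rate $e^{-n}$.*

*Proof.* Predict $0$ until the first positive example $x^+$ appears, and afterwards predict $\mathbf 1\{d(x,x^+)\le2\}$. By the triangle inequality, all positive points are within distance $2$ of $x^+$ and all negative points are at distance at least $3$. So this rule makes at most one mistake on a realizable sequence. If $P$ is realizable and $p=P(y=1)$, its expected error is at most $p(1-p)^n$. ∎

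In Theorem 1 the dimension is exactly one, since the point $0$ receives both labels.

### 3.2 A Class of Pointed Sets

Let $\mathsf C=\{0,1\}^{\mathbb N}$ and let $\mathrm{Clop}$ be its countable family of clopen subsets. Fix $Z\subseteq\mathsf C$ of cardinality $\aleph_1$ that meets every nonempty clopen set in an uncountable set. Let
$$\mathcal X_Z=\{(U,r):U\in\mathrm{Clop},\ r\in U\cap Z\}.$$
For each nonempty finite $F\subseteq Z$, define
$$h_F(U,r)=\begin{cases}1&\text{if } r\in F\subseteq U,\\0&\text{if } F\cap U=\emptyset,\\ \star&\text{otherwise.}\end{cases}$$
Call this class $\mathcal H_Z$. Its Littlestone dimension is at most one: after a positive example $(U,r)$, the rule $(U',r')\mapsto\mathbf 1\{r\in U'\}$ is correct wherever the target is defined.

**Proposition 1.** *$\mathcal H_Z$ has no tame disambiguation.*

*Proof of Theorem 1 from Proposition 1.* Index the coordinates of $[0,4]^{\mathbb N}$ by $V\in\mathrm{Clop}$, and define
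$$\iota(U,r)_V=\begin{cases}4&V=U,\\2&V\neq U,\ r\in V,\\0&r\notin V,\end{cases}\qquad\quad a(F)_V=\begin{cases}3&F\subseteq V,\\0&F\cap V=\emptyset,\\1&\text{otherwise.}\end{cases}$$
Suppose $h_F(U,r)=1$. Then $\iota(U,r)_V$ lies in $\{2,4\}$ when $a(F)_V=3$, equals $0$ when $a(F)_V=0$, and lies in $\{0,2\}$ when $a(F)_V=1$. So $d(a(F),\iota(U,r))\le1$. If instead $h_F(U,r)=0$, the two vectors differ by $4$ at the coordinate $U$.

Hence, if $\mathcal G$ disambiguates the balls with margin, then $\{g\circ\iota:g\in\mathcal G\}$ disambiguates $\mathcal H_Z$. By Proposition 1, $\mathcal G$ is not tame. Fact 1 and Lemma 1 complete the proof. ∎

### 3.3 The Locking Lemma

A function $g$ **separates** a pair of points $(x,y)$ if $g(x)\ne g(y)$. A set $L$ of functions separates a set $N$ of pairs if each pair in $N$ is separated by some member of $L$.

**Lemma 2 (Locking).** *Let $\mathcal G\subseteq[\ell]^{\mathcal X}$ be nonempty, closed and tame. Let $\mathcal P\subseteq\mathcal X^2$ carry a symmetric relation, called compatibility. Let $\mathcal N$ be a nonempty family of subsets of $\mathcal P$ such that the intersection of any two members contains a member. Assume that:*

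- *(i) for each $q\in\mathcal P$, some $N\in\mathcal N$ consists of pairs compatible with $q$;*
- *(ii) for each finite set of pairwise compatible pairs, a single $g\in\mathcal G$ separates all of them.*

*Then some $N\in\mathcal N$ is separated by a finite subset of $\mathcal G$.*

*Proof.* Suppose not. For $p\in\mathcal P$, let $A_p$ be the clopen set of those $g\in\mathcal G$ that separate $p$. The members of $\mathcal N$, together with the sets $\{p:g\notin A_p\}$ for $g\in\mathcal G$, have the finite intersection property. Fix an ultrafilter on $\mathcal P$ containing all of them. We say that a statement holds for *most* $p$ if it holds on a member of this ultrafilter. Thus each fixed $g$ lies outside $A_p$ for most $p$, and each fixed $q$ is compatible with most $p$.

Define families of clopen subsets of $\mathcal G$ by transfinite recursion:
$$I_0=\{\emptyset\},\qquad I_{\alpha+1}=\{B: B\cap A_p\in I_\alpha\text{ for most }p\},$$
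with unions at limit ordinals. By induction, each $I_\alpha$ is closed under clopen subsets and finite unions, and the sequence is increasing. It therefore stabilizes at some $I=I_\beta=I_{\beta+1}$.

**Claim 1.** $\mathcal G\notin I$.

For a finite set $u$ of pairwise compatible pairs, let $A_u=\bigcap_{q\in u}A_q$, with $A_\emptyset=\mathcal G$. We show by induction on $\alpha$ that no $A_u$ lies in $I_\alpha$. For $\alpha=0$ this is (ii), and limit steps are immediate. For most $p$ the set $u\cup\{p\}$ is pairwise compatible, so $A_u\cap A_p\notin I_\alpha$ by the induction hypothesis. Hence $A_u\notin I_{\alpha+1}$.

**Claim 2.** *If a clopen set $B$ is not in $I$, then for most $p$ neither $B\cap A_p$ nor $B\setminus A_p$ is in $I$.*

The first assertion holds because $B\notin I_{\beta+1}$ and we are using an ultrafilter. For the second, $B$ is compact and $I$ is closed under finite unions and clopen subsets. So some $g\in B$ has no clopen neighborhood in $I$. For most $p$, the set $B\setminus A_p$ is a clopen neighborhood of $g$.

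Using both claims, choose $p_1,p_2,\dots$ one at a time so that none of the $2^n$ cells cut out by $A_{p_1},\dots,A_{p_n}$ lies in $I$. In particular, all cells are nonempty. Write $p_n=(x_n,y_n)$. Applying (R) twice, pass to a subsequence along which $g(x_n)$ and $g(y_n)$ are eventually constant for every $g\in\mathcal G$. The cells of the subsequence are still nonempty. By compactness, some $g\in\mathcal G$ separates $p_n$ exactly when $n$ is even. This is a contradiction. ∎

### 3.4 The Proof of Proposition 1

Suppose $\mathcal G$ is a tame disambiguation of $\mathcal H_Z$. We may assume it is closed. For a finite $F\subseteq Z$, a clopen $W$ and a countable $D\subseteq Z$, put
$$N(F,W,D)=\Big\{\big((U,r),(V,t)\big)\in\mathcal X_Z^2:\ F\subseteq U\setminus V,\quad r\in W\setminus(V\cup D)\Big\}.$$
Call a nonempty finite $F\subseteq Z$ **good** if there are a nonempty clopen $W_F$, a countable $D_F$ and a nonempty finite $L_F\subseteq\mathcal G$ such that $L_F$ separates $N(F,W_F,D_F)$.

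**Step 1: every countable $D\subseteq Z$ is disjoint from some good set.** Fix $s\in Z\setminus D$ and let $\mathcal P=N(\{s\},\mathsf C,D)$. Let $\mathcal N$ consist of the sets $N(F,W,D)$ with $s\in F\subseteq Z\setminus D$ and $s\in W$. These are subsets of $\mathcal P$, and
$$N(F,W,D)\cap N(F',W',D)=N(F\cup F',W\cap W',D).$$
Declare $((U,r),(V,t))$ and $((U',r'),(V',t'))$ compatible if $r\in U'\setminus V'$ and $r'\in U\setminus V$.

We check the hypotheses of Lemma 2. If $q=((U,r),(V,t))\in\mathcal P$, then $s,r\in U\setminus V$ and $r\notin D$. So $N(\{s,r\},U\setminus V,D)$ belongs to $\mathcal N$, and all its members are compatible with $q$. This is (i).

For (ii), take finitely many pairwise compatible pairs $((U_i,r_i),(V_i,t_i))\in\mathcal P$, and let $F$ be the set of the points $r_i$. Then $F\subseteq U_i\setminus V_i$ for each $i$. So $h_F(U_i,r_i)=1$ and $h_F(V_i,t_i)=0$ for each $i$, and some $g\in\mathcal G$ realizes this sample. Lemma 2 now gives a good set $F\subseteq Z\setminus D$.

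**Step 2: a uniform family of good sets.** By Step 1, a maximal family of pairwise disjoint good sets is uncountable. There are only countably many possible values of $(W_F,|L_F|)$. So there is an uncountable disjoint family $\mathcal F_0$ of good sets with a common region $W_F=W$ and a common size $|L_F|=m$.

Delete from $\mathcal F_0$ each member that is contained in a clopen set containing only countably many members of $\mathcal F_0$. This deletes countably many members. A clopen set containing a surviving member therefore contains uncountably many survivors, and we select countably infinitely many of them. Doing so for each such clopen set gives a nonempty countable family $\mathcal F\subseteq\mathcal F_0$ with the following property:

> Every clopen set that contains a member of $\mathcal F$ contains infinitely many members of $\mathcal F$.

Let $D=\bigcup_{F\in\mathcal F}D_F$. This set is countable.

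**Step 3: a sequence of test points.** Fix $w\in W$. We construct $z_n=(U_n,r_n)\in\mathcal X_Z$ such that:

- (a) $r_n\in W\setminus D$, $w\notin U_n$, and $r_n\in U_j$ if and only if $j=n$;
- (b) each of the $2^n$ cells of $\mathsf C$ cut out by $U_1,\dots,U_n$ contains a member of $\mathcal F$.

Suppose $z_1,\dots,z_n$ have been chosen, where $n\ge0$. The clopen set $W\setminus(U_1\cup\dots\cup U_n)$ contains $w$, so it contains a point $r_{n+1}\in Z\setminus D$ other than $w$. Each cell $c$ contains infinitely many disjoint members of $\mathcal F$. Choose two of them, $F_c^+$ and $F_c^-$, that avoid $w,r_1,\dots,r_{n+1}$. The finite sets
$$\{r_{n+1}\}\cup\bigcup_cF_c^+\qquad\text{and}\qquad\{w,r_1,\dots,r_n\}\cup\bigcup_cF_c^-$$
are disjoint. Let $U_{n+1}$ be a clopen set that contains the first and misses the second. Then (a) and (b) continue to hold.

**Step 4: the contradiction.** Properties (a) and (b) pass to subsequences. By (R), we may therefore assume that $g(z_n)$ is eventually constant for every $g\in\mathcal G$.

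Fix $n$. By (b), some $F\in\mathcal F$ satisfies $F\subseteq U_{2i-1}\setminus U_{2i}$ for all $i\le n$. By (a), the pairs $(z_{2i-1},z_{2i})$ with $i\le n$ lie in $N(F,W_F,D_F)$. Hence the $m$ functions in $L_F$ separate these $n$ pairs.

The $m$-tuples in $\mathcal G^m$ that separate the first $n$ pairs thus form a decreasing sequence of nonempty compact sets. So a single $m$-tuple separates all the pairs $(z_{2i-1},z_{2i})$. But each function in it is eventually constant along $(z_n)$, a contradiction. ∎

## 4 Countable Domains: The Proof of Theorem 2

In Sections 4.1 and 4.2 we identify $\mathcal X$ with $\mathbb N$. The set $\widehat{\mathcal H}$ is compact, because non-membership is witnessed by finitely many coordinates. By compactness, a closed disambiguation covers $\widehat{\mathcal H}$. Conversely, any total class that covers $\widehat{\mathcal H}$ is a disambiguation.

### 4.1 Decomposing and Gluing

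**Lemma 3.** *If $\mathcal H$ has no infinite multiclass Littlestone tree, then countably many total functions cover $\widehat{\mathcal H}$. In particular, a total class on a countable domain with no such tree has countable closure.*

*Proof.* Call a sample $\sigma$ *large* if the members of $\widehat{\mathcal H}$ that agree with $\sigma$ cannot be covered by countably many total functions. Large samples are realizable.

Let $\sigma$ be large. Suppose that for each $x$ at most one label $y$ makes $\sigma\cup\{(x,y)\}$ large. Let $g(x)$ be that label, or $0$ if there is none. Each $h\in\widehat{\mathcal H}$ that agrees with $\sigma$ is either extended by $g$ or agrees with one of the countably many samples $\sigma\cup\{(x,y)\}$ that are not large. This contradicts the largeness of $\sigma$.

So every large sample has two large extensions at a common point. If the empty sample were large, iterating would produce an infinite tree. The last assertion follows because the closure of a total class $\mathcal G$ lies in $\widehat{\mathcal G}$. ∎

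**Lemma 4.** *A closed class $\mathcal G\subseteq[\ell]^{\mathbb N}$ has no infinite NL tree if and only if it is a countable union of classes of finite Natarajan dimension.*

*Proof.* Suppose $\mathcal G=\bigcup_j\mathcal G_j$, where each $\mathcal G_j$ has finite dimension and may be taken closed. Suppose also that $\mathcal G$ has an infinite NL tree. By compactness, each infinite branch agrees with a member of some $\mathcal G_j$, and the branches that agree with a member of a fixed $\mathcal G_j$ form a closed set. By the Baire category theorem, one of these sets contains all branches through some node. The corresponding $\mathcal G_j$ then N-shatters arbitrarily large sets, a contradiction.

For the converse, call a class *thin* if it is a countable union of classes of finite dimension. Write $\mathcal G_\sigma$ for the set of members of $\mathcal G$ that agree with a sample $\sigma$. Remove from $\mathcal G$ all thin sets $\mathcal G_\sigma$, and call the remainder $\mathcal G'$. The removed part is thin.

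If $\mathcal G'_\sigma$ is nonempty, it has infinite dimension, since otherwise $\mathcal G_\sigma$ would be thin. So it N-shatters a set of any prescribed size $t$, and each of the $2^t$ resulting extensions $\tau$ of $\sigma$ has $\mathcal G'_\tau\ne\emptyset$. Thus a nonempty $\mathcal G'$ yields an infinite NL tree. If there is no such tree, $\mathcal G$ is thin. ∎

**Lemma 5 (Gluing).** *Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\dots\subseteq[k]^{\mathbb N}$ be nonempty closed classes whose union covers $\widehat{\mathcal H}$. Then $\mathcal H$ has a closed disambiguation, each member of which differs from a member of $\bigcup_j\mathcal G_j$ at only finitely many points.*

*Proof.* For $h\in\widehat{\mathcal H}$, let $j(h,n)$ be the least $j$ such that a member of $\mathcal G_j$ agrees with $h$ at all $i\le n$ where $h$ is defined. This number depends only on $h(1),\dots,h(n)$. For fixed $h$ it is nondecreasing and bounded in $n$. So the nonempty sets $J_j(h)=\{n:j(h,n)=j\}$ partition $\mathbb N$ into finitely many intervals.

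Let $R\subseteq\widehat{\mathcal H}\times[k]^{\mathbb N}$ consist of the pairs $(h,g)$ such that, for all $j$ and $n$, some member of $\mathcal G_j$ agrees with $g$ on $J_j(h)\cap\{1,\dots,n\}$. Each of these conditions involves finitely many coordinates of $(h,g)$. So $R$ is compact, and so is its projection $\mathcal G$ to the second factor.

Given $h$ and $j$, some member of $\mathcal G_j$ extends $h$ on $J_j(h)$. For the infinite interval this uses the compactness of $\mathcal G_j$. Piecing these functions together gives an extension $g$ of $h$ with $(h,g)\in R$. So $\mathcal G$ is a disambiguation. Finally, if $(h,g)\in R$ and $J_j(h)$ is the infinite interval, compactness gives a member of $\mathcal G_j$ that equals $g$ on $J_j(h)$. ∎

### 4.2 The Three Parts of the Theorem

**Part 1.** By Fact 2, an infinite tree rules out the rate $e^{-n}$. If there is no such tree, Lemma 3 gives a cover $\{f_1,f_2,\dots\}$ of $\widehat{\mathcal H}$. Lemma 5 with $\mathcal G_j=\{f_1,\dots,f_j\}$ then gives a countable closed disambiguation $\mathcal G=\{g_1,g_2,\dots\}$.

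Let $P$ be realizable by $\mathcal G$. Every finite subset of its support is realizable, so by compactness some $g_i$ has zero error. The learner that outputs the first consistent member of $\mathcal G$ has expected error at most
$$\sum_{j<i:\ \mathrm{er}(g_j)>0}(1-\mathrm{er}(g_j))^n .$$
So $\mathcal G$ is learnable at rate $e^{-n}$, and hence so is $\mathcal H$.

**Part 2.** A disambiguation learnable at rate $1/n$ has no infinite NL tree, by Fact 1. Its closure covers $\widehat{\mathcal H}$, and Lemma 4 decomposes this closure into countably many classes of finite dimension. By Fact 4, any extra labels may be replaced by $0$.

Conversely, suppose such a cover is given. By Fact 4 we may take its classes closed and increasing. The closed disambiguation from Lemma 5 is again a countable union of classes of finite dimension, by Fact 4. It has no infinite NL tree by Lemma 4. A closed class on a countable domain is measurable, so it is learnable at rate $1/n$ by Fact 1.

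**Part 3.** By [AHHM21, Theorem 11], for each $t\ge1$ there is a binary partial class $\mathcal C_t$ of VC dimension one on a finite set $Y_t$, all of whose binary disambiguations have VC dimension at least $t$. Take as domain the pairs $(v,y)$ with $t\geq 1$, $v\in\mathcal C_1\times\dots\times\mathcal C_{t-1}$ and $y\in Y_t$. For $b=(c_1,c_2,\dots)\in\prod_t\mathcal C_t$, define
$$h_b\big((c_1,\dots,c_{t-1}),y\big)=c_t(y)\qquad(t\ge1,\ y\in Y_t),$$
and let $h_b=\star$ elsewhere. Let $\mathcal H$ be the class of all $h_b$.

No two points $(v,y)$ and $(v',y')$ are shattered:

- If $v=v'$, this follows from the VC dimension of $\mathcal C_t$.
- If neither of $v,v'$ is a prefix of the other, no concept is defined at both points.
- If $v$ is a proper prefix of $v'$, all concepts defined at $(v',y')$ take the same value at $(v,y)$.

Each $\mathcal C_t$ gives both labels to some point. Choosing such a point at each level yields an infinite Littlestone tree. So $\mathcal H$ has VC dimension one, and it has linear speed by Facts 2 and 3.

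Suppose a disambiguation has no infinite NL tree. As in Part 2, countably many closed binary classes $\mathcal G_j$ of finite VC dimension cover $\widehat{\mathcal H}$. The sets $\{b:\mathcal G_j\text{ contains an extension of }h_b\}$ are closed and cover $\prod_t\mathcal C_t$. By the Baire category theorem, one of them contains all $b$ with some fixed prefix. The corresponding $\mathcal G_j$ disambiguates a copy of $\mathcal C_t$ for every large $t$, a contradiction. So every disambiguation requires arbitrarily slow rates, by Fact 1. ∎

### 4.3 The Corollaries

*Proof of Corollary 1.* A countable closed class has no infinite multiclass Littlestone tree, since distinct branches would give distinct members. So (1) implies (2) by Theorem 2, the case of a finite domain being trivial. Clearly (2) implies (3). If $\mathcal X$ is uncountable, it contains a copy of $\mathcal X_Z$, which has cardinality $\aleph_1$. Extend $\mathcal H_Z$ by $\star$ outside this copy. Then Proposition 1 shows that (3) fails. ∎

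*Proof of Corollary 2.* Enumerate a countable dense set $Q\subseteq\mathcal X$, and let $\pi(x)$ be its first member within distance $\gamma/4$ of $x$. This map is Borel. Since $\|W_i-W_j\|\le2$, a label given to $x$ with margin $\gamma$ is given to $\pi(x)$ with margin $\gamma/2$.

The multiclass Perceptron makes $O(k/\gamma^2)$ mistakes on sequences realizable by $\mathcal H_{\gamma/2}$ [CS03], so this class has no infinite multiclass Littlestone tree. Let $\mathcal G$ be the countable disambiguation of its restriction to $Q$ given by Theorem 2. Then $\{g\circ\pi:g\in\mathcal G\}$ is a measurable disambiguation of $\mathcal H_\gamma$. It is learned at rate $e^{-n}$ by applying $\pi$ to all points and running the learner for $\mathcal G$. ∎

## 5 All Pairs of Rates: The Proof of Theorem 3

### 5.1 From Exponential to Exactly Linear

The group $\mathbb Q$ acts on $\{0,1\}^{\mathbb Q}$ by $(q\cdot\omega)(s)=\omega(s+q)$, preserving the uniform product measure. Let $\mathcal X$ be the set of $\omega$ with $q\cdot\omega\ne\omega$ for all $q\neq0$. This is an invariant $G_\delta$ set of full measure, hence a Polish space. Set $d(\omega,q\cdot\omega)=|q|$, and let $d=\infty$ between different orbits. Let $\mathcal H$ be the class of balls with margin for this Borel metric.

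**Proposition 2.** *$\mathcal H$ has profile $(\mathrm E,\mathrm L)$.*

*Proof.* By Lemma 1, $\mathcal H$ has exponential speed. The indicators of closed balls of radius one form a measurable disambiguation. To learn it, predict $1$ on the smallest interval of an orbit that contains the positive examples. Among $n+1$ realizable examples, at most two are misclassified when left out. So the expected error is at most $2/(n+1)$.

By Fact 2, it remains to show that every measurable disambiguation $\{g_\theta:\theta\in\Theta\}$ has an infinite multiclass Littlestone tree. Suppose that one does not.

**Step 1: a monotone function with countable range.** Put $S_\theta(\omega)=\{q\in\mathbb Q:g_\theta(q\cdot\omega)=1\}$. Let $T(\omega)$ consist of the sets of diameter at most $8$ in the closure of $\{S_\theta(\omega):\theta\in\Theta\}\subseteq 2^{\mathbb Q}$. This family is compact. It is countable by Lemma 3, applied to the orbit of $\omega$.

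By compactness and the disambiguation property, for each rational $c$ the family $T(\omega)$ has a member that contains $[c-1,c+1]\cap\mathbb Q$ and lies inside $(c-4,c+4)$. For real $a$, define
$$\varphi_\omega(a)=\max\{b\in\mathbb R:\ (a,b)\cap\mathbb Q\subseteq S\text{ for some }S\in T(\omega)\}.$$
The maximum exists by compactness, and $a+1\le\varphi_\omega(a)\le a+8$. The function $\varphi_\omega$ is nondecreasing.

Each value of $\varphi_\omega$ is the right endpoint of a maximal open interval whose rational points lie in some $S\in T(\omega)$. For fixed $S$ these intervals are disjoint, so there are countably many of them. Hence $\varphi_\omega$ has countable range for every $\omega$.

**Step 2: mixing.** Let $\psi(\omega)=\varphi_\omega(0)$. By compactness, $\psi(\omega)\ge b$ holds exactly when, for every finite $Q\subseteq\mathbb Q$, there is $\theta$ such that $S_\theta(\omega)\cap Q$ has diameter at most $8$ and contains $(0,b)\cap Q$. This is a countable intersection of analytic conditions, so $\psi$ is universally measurable.

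Write $\psi_q(\omega)=\psi(q\cdot\omega)$. Since $S_\theta(q\cdot\omega)=S_\theta(\omega)-q$, we have
$$\psi_q(\omega)=\varphi_\omega(q)-q .$$
For $q>0$, monotonicity gives $\psi-\psi_q\le q$. The two variables have the same mean, so
$$\mathbf E|\psi-\psi_q|=2\,\mathbf E(\psi-\psi_q)^+\le2q .$$
As $\psi$ is bounded, $\mathbf E[\psi\psi_q]\to\mathbf E[\psi^2]$ when $q\downarrow0$.

On the other hand, a finite set $Q\subseteq\mathbb Q$ is disjoint from $Q+q$ for all small $q>0$. Approximating $\psi$ in $L^2$ by functions of finitely many coordinates therefore gives $\mathbf E[\psi\psi_q]\to(\mathbf E\psi)^2$. So $\psi$ has variance zero and equals a constant $\kappa$ almost surely.

For almost every $\omega$, it follows that $\varphi_\omega(q)=q+\kappa$ for all rational $q$. By monotonicity the same holds for all real arguments. This contradicts Step 1. ∎

**Remark 1.** Measurability is essential here. Use the axiom of choice to pick an origin in each orbit, identifying the orbit with $\mathbb Q$. The intervals $[j-2,j+2]$ with $j\in\mathbb Z$, taken in all orbits, disambiguate $\mathcal H$. Each point lies in at most five of them, so this class has finite Littlestone dimension.

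### 5.2 The Classification

A learner for a disambiguation is also a learner for $\mathcal H$. So the second entry of a profile is never faster than the first, which leaves six candidates. On a countable domain, Part 1 of Theorem 2 excludes $(\mathrm E,\mathrm L)$ and $(\mathrm E,\mathrm S)$.

The following measurable classes attain the profiles. Each has at least one measurable disambiguation, obtained by replacing $\star$ with $0$.

| Profile | Example | Domain |
|---|---|---|
| $(\mathrm E,\mathrm E)$ | a finite total class | countable |
| $(\mathrm L,\mathrm L)$ | thresholds on $\mathbb Q$ | countable |
| $(\mathrm L,\mathrm S)$ | Theorem 2, Part 3 | countable |
| $(\mathrm S,\mathrm S)$ | $\{0,1\}^{\mathbb N}$ | countable |
| $(\mathrm E,\mathrm L)$ | Proposition 2 | uncountable Polish |
| $(\mathrm E,\mathrm S)$ | Theorem 1 | uncountable Polish |

The first four can be placed on a countable subset of any uncountable Polish space, with $\star$ elsewhere. The last two transfer to any uncountable Polish space by the Borel isomorphism theorem. ∎

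## A The Proof of Fact 2

Fix a learner and choose a uniformly random branch $b$ of the tree. Let $P_b$ give mass $2^{-t}$ to the $t$-th labeled point of $b$, for $t\ge1$. This distribution is realizable. Let $t_n=\lceil\log_2n\rceil+2$, so that $1/(8n)<2^{-t_n}\le1/(4n)$.

Let $e_n(b)$ be the probability that the test point has level $t_n$ and is misclassified. With probability at least $1/2$, all $n$ training points have level less than $t_n$. In that event, the label at level $t_n$ is a fair choice between two values, given everything the learner sees. So $\mathbf E_b[ne_n(b)]\ge1/32$, while $ne_n(b)\le1/4$ always. By the reverse Fatou lemma, some $b$ satisfies $\limsup_n ne_n(b)\ge1/32$. ∎

## B The Proof of Theorem 4

For $1\le t\le m$, let $L_t=\{(i,j)\in[m]^2:|i-j|\le t\}$. Identify the compact space $L_t^{\mathbb N}$ with the set of pairs $(a,x)$ at distance at most $t$.

The set $\{f=0\}$ is comeager in $L_m^{\mathbb N}$, since a generic sequence contains the letter $(0,m)$. It is empty in $L_1^{\mathbb N}$. So for some $1\le t<m$ it is comeager in $L_{t+1}^{\mathbb N}$ but not in $L_t^{\mathbb N}$.

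There are countably many labels, and Borel sets have the Baire property. Hence there are a label $y\ne0$ and a finite word $w$ over $L_t$ such that $f=y$ on a comeager subset of the cylinder $wL_t^{\mathbb N}$. Also, $f=0$ on a comeager subset of $wL_{t+1}^{\mathbb N}$.

Let $u$ range over the finite subsets of $\mathbb N$, and $n$ over $\mathbb N$. Put $L_{u,n}=L_t$ if $n\in u$, and $L_{u,n}=L_{t+1}$ otherwise. Let $T$ be the compact space of families $((\alpha_u)_u,(\xi_n)_n)$ with entries in $[m]$ such that $(\alpha_u,\xi_n)\in L_{u,n}$ for all $u$ and $n$.

Each projection $T\to L_{u,n}$ is onto. Indeed, given $(i,j)\in L_{u,n}$, set $\alpha_u=i$ and $\xi_n=j$. Set every other $\alpha$-entry to $i'$ and every other $\xi$-entry to $j'$, chosen as follows. If $|i-j|\le t$, take $(i',j')=(i,j)$. Otherwise, move each of $i$ and $j$ one step towards the other, so that $|i'-j|=|i-j'|=t$ and $|i'-j'|=t-1$.

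The induced maps $T^{\mathbb N}\to L_{u,n}^{\mathbb N}$ are therefore continuous and open, so preimages of comeager sets are comeager. There are countably many pairs $(u,n)$, so a generic element of $T^{\mathbb N}$ satisfies all the corresponding comeager conditions. Prefix its $\alpha$-sequences and $\xi$-sequences with the first and second components of $w$, respectively. This gives points $a_u,x_n\in\mathcal X$ with
$$f(a_u,x_n)=\begin{cases}y&n\in u,\\0&n\notin u.\end{cases}$$
Hence $\{x_n:n\in\mathbb N\}$ is an infinite N-shattered set. ∎
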